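# RECHASE: Minimax Dynamic Regret for Batched Linear Bandits under Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that tunes itself from expensive measurements must follow a drifting reward model while receiving feedback only in batches. For linear contextual bandits with horizon $T$, dimension $d$ and parameter variation $B$, Cheng et al. state a dynamic regret of $\tilde O(d^{5/6}B^{1/3}T^{2/3})$ in this setting.

We determine the minimax regret for every number of batches $M$. For $1\le B\le T/d^2$ and unrestricted finite action sets, it is

$$\tilde\Theta\Big(d^{2/3}B^{1/3}T^{2/3}+T\min\Big\{\frac{\sqrt d\,B}{M},\sqrt{\frac BM},1\Big\}\Big).$$

The upper bound is attained by RECHASE, a polynomial-time algorithm that reduces the cost of batching to chasing convex functions. It uses equal batches, and its guarantee holds with high probability when contexts and parameters are both chosen adaptively. The lower bound holds even for learners that decide online when to end each batch. With independent, identically distributed contexts and a parameter path fixed in advance, the second term falls to $T\min\{B/M,1\}$.

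**Keywords:** Batched Bandits, Dynamic Regret, Linear Contextual Bandits, Convex Function Chasing

## 1 Introduction

### 1.1 Background and Motivation

Graph indexes for nearest neighbor search must be pruned as their data and queries change. Cheng et al. [1] model the choice of pruning parameters as a linear contextual bandit. The reward parameter drifts, the contexts vary across the graph, and rewards arrive in batches because measuring recall is expensive. For their algorithm BANCO they state regret $\tilde O(d^{5/6}B^{1/3}T^{2/3})$ at one particular batch size. A designer, however, usually starts from a given evaluation budget.

**Key Question 1.** *What is the smallest dynamic regret achievable with $M$ batches?*

Drift and batching interact. Restarting a stationary batched algorithm every $W$ rounds wastes a batch at each restart. For fixed $d$ and $B$ and batch size $N$, the resulting guarantee has the form $T/\sqrt W+W+NT/W$. It reaches $T^{2/3}$ only with about $T^{2/3}$ batches, whereas we show that $T^{1/3}$ suffice. An optimal learner must keep what it knows and pay for each change in proportion to its size.

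**Key Question 2.** *Can a polynomial-time algorithm attain the optimal trade-off in $T$, $B$, $d$ and $M$ together?*

### 1.2 Key Contributions

- **Reduction to chasing.** We bound the cost of batching by the batch size times the movement of an auxiliary estimator. We control this movement with the functional Steiner point [14] or a proximal step.
- **Minimax trade-off.** Theorems 2 and 3 give the rate in the abstract. The batching term is tight for every number of actions $K\ge2$. The whole bound is tight for $K\ge2^d$, and also for constant $K$, where $d^{2/3}$ becomes $d^{1/6}$.
- **Improvement and correction of [1].** At the batch size of [1] we attain the $d^{5/6}$ rate, and it is optimal there for long horizons. With a factor $d^{1/6}$ more batches we attain $d^{2/3}$. The general bound of [1, Theorem 3] fails for arbitrary contexts (Section 6.2.3).
- **Role of the contexts.** Theorem 4 gives the minimax rate for i.i.d. contexts, where the batching term is dimension-free.

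Section 2 discusses earlier work and Section 3 collects tools. Section 4 defines the problem, Section 5 gives the algorithm, and Section 6 states the guarantees. Section 7 concludes. All proofs are in Appendix A.

## 2 Related Work

### 2.1 Drifting and Batched Bandits

With immediate feedback, Cheung et al. [2] proved the lower bound $\Omega(d^{2/3}B^{1/3}T^{2/3})$. Discounted least-squares methods [3] have established guarantees of order $B^{1/4}T^{3/4}$ [4]. Wei and Luo [5] obtain $B^{1/3}T^{2/3}$ for a fixed action set.

For changing action sets, Hu et al. [6] prove expected regret $\tilde O(d\sqrt T+d^{5/6}B^{1/3}T^{2/3})$ under an oblivious parameter path. For $K$ actions and oblivious contexts they obtain a drift term $\tilde O(\sqrt d\,B^{1/3}T^{2/3})$, which is larger than ours when $K\ll d^{2/3}$. Both results need feedback in every round.

Li et al. [7] recently showed that the optimal dimension factor for exp-concave dynamic regret is $d^{1/3}$. Inserting a regression rate of that order into the reduction of [8] gives $d^{2/3}B^{1/3}T^{2/3}$ with immediate feedback. We therefore do not claim the case $M=T$ as a contribution.

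Without drift, Han et al. [9] prove a batching cost of $\tilde O(dT/M)$ and a lower bound of $\Omega(\min\{\sqrt d\,T/M,T/\sqrt M\})$ for fixed grids. In that setting $O(d\log T)$ adaptively timed updates remove the cost [10]. We show that adaptive timing gives no such benefit once $B\ge1$. Levy et al. [11] handle delays by assuming a stable regression oracle, whereas we construct the stability we need. Our i.i.d. analysis adapts the induction of Simchi-Levi and Xu [12].

### 2.2 Chasing Convex Functions

Friedman and Linial [13] introduced convex body chasing. Sellke [14] and Argue et al. [15], building on Bubeck et al. [16], obtained the Euclidean competitive ratio $O(\sqrt{d\log T})$. Our Steiner rule and its analysis are a discrete-time version of Sellke's construction. It is known that movement bounds the value of one step of lookahead [14], and Sarkar and Chakrabartty [17] use this in constrained online optimization.

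Our contribution is a choice of functions to chase under which the service cost controls bandit regret and the movement cost controls batching. We know of no earlier matching bounds for linear bandits with both drift and batches.

## 3 Preliminaries

Norms are Euclidean and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. The symbol $\lesssim$ hides universal constants, and tildes hide logarithms. For $T\ge2$ and $\delta\in(0,1)$, put $\ell=\log(8T/\delta)$.

**Optimal design** [22, 23]. If finitely many vectors $\psi_a$ span a space of dimension at most $\kappa$, one can compute in polynomial time a distribution $q$ such that

$$\langle\psi_a,v\rangle^2\le2\kappa\sum_b q(b)\langle\psi_b,v\rangle^2\qquad\text{for all }a,v.\tag{1}$$

**Concentration.** Let $\xi_t$ be conditionally 1-sub-Gaussian and let $c_t$ be predictable. Each of the inequalities

$$\sum_{t\le T}c_t\xi_t\le\tfrac14\sum_{t\le T}c_t^2+2\ell,\qquad\sum_{t\le T}\xi_t^2\le2T+4\ell\tag{2}$$

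fails with probability at most $e^{-\ell}$. This follows from Markov's inequality and the conditional bounds $\mathbb Ee^{c_t\xi_t/2-c_t^2/8}\le1$ and $\mathbb Ee^{\xi_t^2/4}\le\sqrt2$.

## 4 System Model and Problem Formulation

### 4.1 Contexts, Actions and Rewards

The action set $\mathcal A$ has $K\ge2$ elements, and $\kappa=\min\{K,d\}$. In round $t$ the environment chooses a context $x_t$ and a parameter $\theta_t\in\mathbb B$. Both may depend on the entire past, subject to

$$\sum_{t<T}\|\theta_{t+1}-\theta_t\|\le B$$

on every trajectory, where $B>0$.

The learner sees the features $\phi_t(a)=\phi(x_t,a)\in\mathbb B$ and chooses $a_t$. Write $\varphi_t=\phi_t(a_t)$. The reward is $r_t=\langle\varphi_t,\theta_t\rangle+\xi_t$, where $\xi_t$ is 1-sub-Gaussian given the past and $(x_t,\theta_t,a_t)$.

### 4.2 Problem Formulation

For $1\le M\le T$, an *$M$-batch learner* sees rewards only by requesting them. After a round it may request all outstanding rewards, and it may do so at most $M-1$ times. The decision may depend on everything it has seen. Its dynamic regret is

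$$R_T=\sum_{t=1}^T\Big(\max_a\langle\phi_t(a),\theta_t\rangle-\langle\varphi_t,\theta_t\rangle\Big)\le2T.$$

The minimax regret $\mathfrak R$ is the infimum over $M$-batch learners of the largest $\mathbb ER_T$ over environments and feature maps.

Our algorithms use the uniform grid $t_m=\lceil mT/M\rceil$, with batches $I_m=\{t_{m-1}+1,\dots,t_m\}$ and $N=\lceil T/M\rceil$. Thus $N/2\le|I_m|\le N$ and $MN\le2T$. For a sequence $u$, let $\mathrm{TV}_m(u)=\sum_{t,t+1\in I_m}\|u_{t+1}-u_t\|$.

## 5 Algorithm Design

### 5.1 Core Idea

When a batch ends, we replay it through a sequential forecaster. The forecasts are accurate, but they arrive too late to use and may fluctuate rapidly. We therefore fit them with a slowly moving sequence of parameters $z_t$, and act on the latest one during the next batch. Acting on a stale parameter costs at most twice its distance from $z_t$ per round. Fitting well while moving little is exactly the problem of chasing convex functions.

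### 5.2 Algorithm Details

RECHASE (replay and chase) has parameters $\gamma,w>0$ and $\eta\in(0,1]$.

> **Algorithm 1: RECHASE**
>
> Set $\hat\theta_0=0$. For $m=1,\dots,M$:
>
> 1. For each $t\in I_m$, draw $a_t\sim p_t:=p(x_t,\hat\theta_{m-1})$.
> 2. Receive the rewards and compute $F_t$ in (3) for $t\in I_m$.
> 3. Compute $\hat\theta_m$ by the Steiner rule or the proximal rule, using the same rule in every batch.
>
> For $m=M$, steps 2 and 3 are used only in the analysis.

**Stage I: Decisions.** We use the reweighted design of Zhu et al. [18], which extends inverse gap weighting [19]. Given $x$ and $u$, let $\hat a$ maximize $\langle\phi(x,a),u\rangle$, and set

$$g(a)=\langle\phi(x,\hat a)-\phi(x,a),u\rangle,\qquad s_a=1+\gamma g(a)/\kappa.$$

Let $q$ satisfy (1) for $\psi_a=\phi(x,a)/\sqrt{s_a}$. The distribution $p(x,u)$ gives mass $q(a)/s_a$ to each $a$ and adds the remaining mass to $\hat a$.

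**Stage II: Replay.** We apply fixed-share weighting with Gaussian restarts [20, 21] to least-mean-squares filters. An *expert* consists of a set of restart times containing 1, together with a restart point for each. Its state $h_t$ equals the restart point at a restart time. Otherwise it follows

$$h_{t+1}=h_t+\eta\varphi_t(r_t-\langle\varphi_t,h_t\rangle).$$

Under the prior $\nu_1$, each $t\ge2$ is a restart time independently with probability $1/T$, and restart points are independent $\mathcal N(0,I)$. Let $\nu_t$ have density proportional to $\exp(-\frac14\sum_{s<t}(r_s-\langle\varphi_s,h_s\rangle)^2)$ with respect to $\nu_1$. With clipping to $[-1,1]$, the forecast is $\hat\mu_t(a)=\mathbb E_{\nu_t}\mathrm{clip}\langle\phi_t(a),h_t\rangle$. Define

$$f_t(u)=\sum_ap_t(a)\big(\langle\phi_t(a),u\rangle-\hat\mu_t(a)\big)^2,\qquad F_t(u)=f_t(u)+\frac{\|u\|^2}{T}.\tag{3}$$

**Stage III: Chasing.** Below, to *approximate* a point means to compute a point of $\mathbb B$ within distance $1/T$ of it.

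*Steiner rule.* With $u_0=0$, let

$$\Psi_t(v)=\min_{u_1,\dots,u_t\in\mathbb B}\Big\{\sum_{s\le t}\big(F_s(u_s)+w\|u_s-u_{s-1}\|\big)-w\langle v,u_t\rangle\Big\}.\tag{4}$$

Let $y_t(v)$ be the last point of the unique minimizer. Draw $T$ fresh points $v_i$ uniformly from $\mathbb B$, approximate each $y_{t_m}(v_i)$, and let $\hat\theta_m$ be the average.

*Proximal rule.* Minimize

$$\sum_{t\in I_m}F_t(u_t)+w\,\mathrm{TV}_m(u)+w\|u_{t_m}-\hat\theta_{m-1}\|^2\tag{5}$$

over $u_t\in\mathbb B$, $t\in I_m$. Let $\hat\theta_m$ approximate the last point of the minimizer.

### 5.3 Complexity Analysis

**Theorem 1 (Computational Complexity).** *RECHASE uses a number of real operations, counting evaluations of $\exp$ and $\mathrm{erf}$, that is polynomial in $T$, $K$, $d$ and $\log(2+w)$.*

The proof is in Appendix A.1. The polynomial is considerably larger than the running time of BANCO, and we have not optimized it.

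## 6 Theoretical Analysis

### 6.1 Estimation and Movement

There is one guarantee for each stage. The proofs are in Appendices A.2–A.4.

**Lemma 1 (Exploration, after [18]).** *Let $p=p(x,u)$ and $V(v)=\mathbb E_{a\sim p}\langle\phi(x,a),v\rangle^2$. Then $\mathbb E_pg\le\kappa/\gamma$. Moreover, for all $a$, $v$ and $c>0$,*

$$|\langle\phi(x,a),v\rangle|\le\frac1c\Big(\frac\kappa\gamma+g(a)\Big)+\frac{c\gamma}2V(v).$$

**Proposition 1 (Replay Error).** *With probability at least $1-\delta/2$,*

$$\sum_tF_t(\theta_t)\lesssim\mathcal E:=d\ell+B\sqrt{d\ell/\eta}+\eta T.$$

After tuning $\eta$, this has the $d^{1/3}$ dependence of [7]. We prove it directly because we need unbounded noise, adaptive parameters and a high-probability statement.

**Proposition 2 (Slow Fitting).** *Let $P=1+B+w^{-1}\sum_tF_t(\theta_t)$. With probability at least $1-\delta/4$, there are $z_1,\dots,z_T\in\mathbb B$ with $\sum_tF_t(z_t)\le5wP$ and*

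$$\sum_m\sum_{t\in I_m}\|z_t-\hat\theta_{m-1}\|\le\begin{cases}2N\sqrt{d\ell}\,P+4\sqrt{T\ell}&\text{(Steiner rule)},\\[2pt]5NP+N\sqrt{5MP}&\text{(proximal rule)}.\end{cases}$$

### 6.2 Regret Analysis

#### 6.2.1 Dynamic Regret Bound

**Theorem 2 (Regret of RECHASE).** *Each of the following bounds holds with probability at least $1-\delta$.*

*(a) Set $\eta=\min\{1,(B\sqrt{d\ell}/T)^{2/3}\}$, $w=\mathcal E/(1+B)$ and $\gamma=\sqrt{\kappa T/\mathcal E}$. Use the Steiner rule if $M\ge d\ell(1+B)$ and the proximal rule otherwise. Then*

$$R_T\lesssim\sqrt{\kappa d\ell T}+\sqrt\kappa\,(d\ell)^{1/6}B^{1/3}T^{2/3}+\frac TM\min\Big\{\sqrt{d\ell}\,(1+B),\sqrt{M(1+B)}\Big\}.$$

*(b) Suppose $T\ge d^2$ and $N\ge\sqrt\kappa$. Use the Steiner rule with $\eta=\sqrt\kappa/N$, $\gamma=\kappa^{1/4}\sqrt N$ and $w=N\sqrt{d\ell}/\gamma$. These choices do not involve $B$, and*

$$R_T\lesssim\ell\Big(\sqrt d\,N(1+B)+\kappa^{3/4}\,T/\sqrt N\Big).$$

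The proof is in Appendix A.5.

#### 6.2.2 Lower Bounds

**Theorem 3 (Lower Bounds).** *For every $M$-batch learner, each bound below holds in some environment whose contexts and parameters are fixed in advance.*

*(a) For all $K\ge2$ and $B>0$, even without noise,*

$$\mathbb ER_T\ge\frac T{32}\min\Big\{\frac{\sqrt d\,B}M,\sqrt{\frac BM},1\Big\}.$$

*(b) If $B\le T/d^2$ and $k=\min\{d,\lfloor\log_2K\rfloor\}$, then $\mathbb ER_T\ge\frac18\sqrt k\,d^{1/6}B^{1/3}T^{2/3}$.*

The proof is in Appendix A.6. Part (a) repeats the coordinate-by-coordinate construction of [9, 13] at a scale set by the drift budget. Part (b) extends the bound of [2] to any number of actions.

#### 6.2.3 Optimal Rate

**Corollary 1 (Minimax Regret).** *Let $1\le B\le T/d^2$, and let $K\ge2^d$ or $K=O(1)$. For every $1\le M\le T$,*

$$\mathfrak R=\tilde\Theta\Big(\sqrt\kappa\,d^{1/6}B^{1/3}T^{2/3}+T\min\Big\{\frac{\sqrt d\,B}M,\sqrt{\frac BM},1\Big\}\Big).$$

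*For other $K$, the same formula holds whenever its second term is the larger one.*

The proof is in Appendix A.7. Theorem 2(b) attains this rate without knowing $B$ whenever $B\le M/d$ and $N\ge\kappa^{1/2}d^{-1/3}(T/B)^{2/3}$, because its first term then dominates.

**Comparison with [1].** The batch size in [1] is $N\asymp d^{1/3}(T/B)^{2/3}$. At this size Theorem 2 gives $\tilde O(d^{5/6}B^{1/3}T^{2/3})$. Theorem 3(a) matches it when $T\gtrsim d^4B$, so any improvement requires more batches. At $N\asymp d^{1/6}(T/B)^{2/3}$, Theorem 2 gives $\tilde O(d^{2/3}B^{1/3}T^{2/3})$.

The general bound of [1, Theorem 3] cannot hold under its stated boundedness assumptions. With unit norms, unit regularization, discount $1/2$ and $D=1$, it reads $\tilde O(NB+dT/\sqrt N)$. For $B=1$, $M=d$ and $T=d^5$, this is $\tilde O(d^4)$. Our Theorem 3(a) forces regret at least $d^{9/2}/32$ on every learner. One invalid step is Eq. (60) of [1], which applies the elliptical potential bound to a matrix held fixed throughout a batch.

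#### 6.2.4 Independent Contexts

A bound of the form stated in [1] is achievable when the context distribution does not change.

**Theorem 4 (I.I.D. Contexts).** *Suppose that each $x_t$ is drawn independently of the past from one unknown distribution, and that $(\theta_t)$ is fixed in advance. Run Stage I with $\gamma=\sqrt{\kappa N/(d\log(3N))}$, and let $\hat\theta_m$ be a least-squares fit over $\mathbb B$ to batch $m$. Then*

$$\mathbb ER_T\lesssim N(1+B)+T\sqrt{\kappa d\log(3N)/N}.$$

*For $K\ge2^d$ and $1\le B\le T/d^2$, the minimax regret over this class is $\tilde\Theta(d^{2/3}B^{1/3}T^{2/3}+T\min\{B/M,1\})$.*

The proof is in Appendix A.8. Table 1 lists the number of batches at which the batching term falls to the level of the statistical term.

**Table 1: Optimal regret and batch thresholds, up to logarithms, for $1\le B\le T/d^2$.**

| Contexts | Actions | Optimal regret | Batch threshold |
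|---|---|---|---|
| Arbitrary | $K\ge2^d$ | $d^{2/3}B^{1/3}T^{2/3}$ | $\min\{d^{-1/6}B^{2/3}T^{1/3},\ d^{-4/3}B^{1/3}T^{2/3}\}$ |
| Arbitrary | $K=O(1)$ | $d^{1/6}B^{1/3}T^{2/3}$ | $d^{1/3}B^{2/3}T^{1/3}$ |
| I.i.d. | $K\ge2^d$ | $d^{2/3}B^{1/3}T^{2/3}$ | $d^{-2/3}B^{2/3}T^{1/3}$ |

## 7 Conclusion

We determined the minimax trade-off between dynamic regret and the number of batches for drifting linear contextual bandits, up to logarithms. For $1\le B\le M/d$, batches of size $N$ cost $\sqrt d\,NB$, and the factor $\sqrt d$ is the one that governs Euclidean convex body chasing. Our bounds leave a gap in the statistical term for intermediate $K$, and the optimal tuning uses $B$ when batches are plentiful. The results are theoretical, and a fast implementation for graph pruning remains to be developed.

## A Proofs

### A.1 Proof of Theorem 1

Stage I computes one design (1) per round.

In Stage II, the law of $h_t$ under $\nu_t$ is a mixture of $t$ possibly degenerate Gaussians, indexed by the last restart. Indeed, Gaussian reweighting and affine updates preserve each component's Gaussian form, and a restart adds one component. A clipped Gaussian mean has a closed form in $\exp$ and $\mathrm{erf}$. Round $t$ therefore costs $O(tKd^2)$.

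Stage III solves at most $T$ convex programs per batch, each over a product of at most $T$ unit balls. The objectives are $(2/T)$-strongly convex, so objective accuracy $T^{-3}$ gives distance at most $1/T$ from the minimizer. The ellipsoid method reaches this accuracy within the stated bound. ∎

### A.2 Proof of Lemma 1

Since $g(\hat a)=0$, we have $\mathbb E_pg=\sum_aq(a)g(a)/s_a\le\kappa/\gamma$. Also $V(v)\ge\sum_bq(b)\langle\psi_b,v\rangle^2$. By (1),

$$\langle\phi(x,a),v\rangle^2\le2\kappa s_aV(v)=2\gamma\big(\kappa/\gamma+g(a)\big)V(v).$$

Take square roots and apply the AM–GM inequality. ∎

### A.3 Proof of Proposition 1

We bound the error by a log-partition function, construct one good expert, and compare the two.

**Step 1: A supermartingale.** For each expert let $\Delta_t=\langle\varphi_t,h_t-\theta_t\rangle$, and put

$$Z_t=\mathbb E_{\nu_1}\exp\sum_{s\le t}\big(\Delta_s\xi_s/2-\Delta_s^2/4\big).$$

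Since $(r_s-\langle\varphi_s,h_s\rangle)^2=\xi_s^2-2\Delta_s\xi_s+\Delta_s^2$, we have $Z_t/Z_{t-1}=\mathbb E_{\nu_t}e^{\Delta_t\xi_t/2-\Delta_t^2/4}$.

Condition on $x_t$, $\theta_t$ and the whole past, including unrevealed rewards. The conditional mean of this ratio is at most

$$\mathbb E_{a\sim p_t}\mathbb E_{\nu_t}e^{-\langle\phi_t(a),h_t-\theta_t\rangle^2/8}\le1-f_t(\theta_t)/11.$$

The inequality uses three facts: $e^{-x/8}\le1-\min\{x,4\}/11$ for $x\ge0$; $(\mathrm{clip}\,y-\mu)^2\le\min\{(y-\mu)^2,4\}$ for $|\mu|\le1$; and Jensen's inequality.

Thus $Z_t\exp(\sum_{s\le t}f_s(\theta_s)/11)$ is a supermartingale starting at 1. With probability at least $1-e^{-\ell}$,

$$\sum_tf_t(\theta_t)\le11(\ell-\log Z_T).\tag{6}$$

**Step 2: A good expert.** Let $\varepsilon=\sqrt{\eta d\ell}$. Start a segment at time 1. Start a new one at the first time the variation since the current start exceeds $\varepsilon$. The number of segments is $J\le1+B/\varepsilon$, so $Jd\ell\le\mathcal E$.

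Let $h^*$ restart at $\theta_s$ at each segment start $s$. Its state $h_t^*$ is determined before $a_t$ is drawn. Put $A_t=I-\eta\varphi_t\varphi_t^\top$, which satisfies

$$\|A_tv\|^2\le\|v\|^2-\eta\langle\varphi_t,v\rangle^2.\tag{7}$$

Write $h_t^*-\theta_t=b_t+n_t$, where both terms vanish at segment starts and otherwise follow

$$b_{t+1}=A_tb_t+\theta_t-\theta_{t+1},\qquad n_{t+1}=A_tn_t+\eta\xi_t\varphi_t.$$

*Drift part.* Let $\tau_t\le\varepsilon$ be the variation from the segment start to time $t$. By induction $\|b_t\|\le\tau_t$. Within a segment, (7) then gives

$$\|b_{t+1}\|^2\le\|b_t\|^2-\eta\langle\varphi_t,b_t\rangle^2+\tau_{t+1}^2-\tau_t^2.$$

Sum this, using $\eta\langle\varphi_t,b_t\rangle^2\le\|b_t\|^2$ in the segment's last round. Each segment contributes at most $\varepsilon^2/\eta=d\ell$ to $\sum_t\langle\varphi_t,b_t\rangle^2$.

*Noise part.* Let $c_t=\langle\varphi_t,A_tn_t\rangle$, so that $|c_t|\le|\langle\varphi_t,n_t\rangle|$. Set $n_{T+1}=0$. For every $t$, including the last round of a segment,

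$$\|n_{t+1}\|^2\le\|n_t\|^2-\eta\langle\varphi_t,n_t\rangle^2+2\eta c_t\xi_t+\eta^2\xi_t^2.$$

Summing and applying both parts of (2) yields $\sum_t\langle\varphi_t,n_t\rangle^2\le4\eta T+16\ell$.

Hence the errors $\Delta_t^*$ of this expert satisfy $\sum_t(\Delta_t^*)^2\lesssim\mathcal E$. Applying (2) to $-\Delta_t^*$ gives

$$\sum_t\big((\Delta_t^*)^2/4-\Delta_t^*\xi_t/2\big)\lesssim\mathcal E.\tag{8}$$

**Step 3: Comparison.** Fix the trajectory. Let $Q$ be the law on experts with the restart times of $h^*$ and independent restart points $\mathcal N(\theta_s,I/T)$. Then

$$\mathrm{KL}(Q\|\nu_1)\le J\log T+1+J(1+d\log T)/2\lesssim Jd\ell.$$

Each $A_t$ is a contraction, so under $Q$ the variable $\Delta_t$ has mean $\Delta_t^*$ and variance at most $1/T$. The Gibbs variational inequality and (8) give

$$-\log Z_T\le\mathrm{KL}(Q\|\nu_1)+\mathbb E_Q\sum_t\big(\Delta_t^2/4-\Delta_t\xi_t/2\big)\lesssim\mathcal E.$$

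Insert this into (6), and note that $\sum_t\|\theta_t\|^2/T\le1$. The four exceptional events have total probability at most $4e^{-\ell}\le\delta/2$. ∎

### A.4 Proof of Proposition 2

Steps 1–3 treat the Steiner rule, following [14, 16]. Step 4 treats the proximal rule.

**Step 1: Fit.** Let $z_t=\mathbb Ey_t(v)$ for $v$ uniform on $\mathbb B$, and set $z_0=0$ and $\Psi_0=0$. For $v\in\mathbb B$,

$$\|u_t-u_{t-1}\|-\langle v,u_t\rangle\ge-\langle v,u_{t-1}\rangle.$$

Applying this to the minimizer in (4) gives

$$H_t(v):=\Psi_t(v)-\Psi_{t-1}(v)\ge F_t(y_t(v))\ge0.$$

Substituting the path $(\theta_t)$ in (4) gives

$$\sum_tH_t(v)=\Psi_T(v)\le wP-w\langle v,\theta_T\rangle\le2wP.$$

In particular, $\sum_t\mathbb EH_t\le wP$ under any symmetric law on $\mathbb B$. Jensen's inequality now gives $\sum_tF_t(z_t)\le wP$.

**Step 2: Movement.** The minimizer in (4) is unique and continuous in $v$. By Danskin's theorem, $\Psi_t$ is continuously differentiable with gradient $-wy_t$. For $\zeta$ uniform on the unit sphere, the divergence theorem gives

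$$z_t-z_{t-1}=-\frac dw\,\mathbb E[H_t(\zeta)\zeta].$$

For a unit vector $e$, the variable $X=\langle\zeta,e\rangle$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2/(2d)}$. Take $\tau=\sqrt{2\ell/d}$ and $\lambda=d\tau$. From $x_+\le e^{\lambda x-1}/\lambda$ we get $\mathbb E(X-\tau)_+\le e^{-\ell-1}/\sqrt{2d\ell}$. Since $0\le H_t\le2wP$,

$$\|\mathbb E[H_t(\zeta)\zeta]\|\le\tau\,\mathbb EH_t(\zeta)+\frac{2wP\,e^{-\ell-1}}{\sqrt{2d\ell}}.$$

Sum over $t$, using $Te^{-\ell}\le1$ and $\ell\ge1$. This gives $\sum_t\|z_t-z_{t-1}\|\le2\sqrt{d\ell}\,P$.

**Step 3: Sampling.** Condition on the history before the points $v_i$ are drawn. The average of the exact $y_{t_m}(v_i)$ has expected distance at most $T^{-1/2}$ from $z_{t_m}$. By McDiarmid's inequality and a union bound, with probability at least $1-Te^{-\ell}\ge1-\delta/4$,

$$\|\hat\theta_m-z_{t_m}\|\le\frac1T+\frac{1+\sqrt{2\ell}}{\sqrt T}\le4\sqrt{\ell/T}\qquad\text{for all }m.$$

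For $t\in I_m$, the distance $\|z_t-z_{t_{m-1}}\|$ is at most $\sum_{s\in I_m}\|z_s-z_{s-1}\|$. Summing over $t$ counts each increment at most $N$ times. This proves the first case.

**Step 4: The proximal rule.** Let $(z_t)_{t\in I_m}$ be the exact minimizer of (5). That objective is a convex function plus $w\|u_{t_m}-\hat\theta_{m-1}\|^2$. Its value at $(\theta_t)_{t\in I_m}$ therefore exceeds its minimum by at least $w\|\theta_{t_m}-z_{t_m}\|^2$.

We telescope as in [24]. All points lie in $\mathbb B$, so

$$\sum_m\big(\|\theta_{t_m}-\hat\theta_{m-1}\|^2-\|\theta_{t_m}-z_{t_m}\|^2\big)\le1+4\sum_{m<M}\big(\|\theta_{t_{m+1}}-\theta_{t_m}\|+1/T\big)\le5+4B.$$

Together with $\sum_m\mathrm{TV}_m(\theta)\le B$, this gives

$$\sum_tF_t(z_t)+w\sum_m\mathrm{TV}_m(z)+w\sum_m\|z_{t_m}-\hat\theta_{m-1}\|^2\le5wP.$$

For $t\in I_m$ we have $\|z_t-\hat\theta_{m-1}\|\le\mathrm{TV}_m(z)+\|z_{t_m}-\hat\theta_{m-1}\|$. Sum over $t$ and apply Cauchy–Schwarz over the batches. ∎

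### A.5 Proof of Theorem 2

**Step 1: One round.** Fix $t\in I_m$ and an optimal action $a^*$. Let $g$ and $V$ be as in Lemma 1 for $p_t$. Decompose

$$\theta_t=\hat\theta_{m-1}+(z_t-\hat\theta_{m-1})+v,\qquad v=\theta_t-z_t.$$

Then

$$\begin{aligned}\mathbb E_{a\sim p_t}\langle\phi_t(a^*)-\phi_t(a),\theta_t\rangle&\le\mathbb E_{p_t}g-g(a^*)+2\|z_t-\hat\theta_{m-1}\|+|\langle\phi_t(a^*),v\rangle|+\sqrt{V(v)}\\&\le3\kappa/\gamma+\gamma V(v)+2\|z_t-\hat\theta_{m-1}\|.\end{aligned}$$

The second line uses Lemma 1 with $c=1$, and $\sqrt V\le1/(2\gamma)+\gamma V/2$. By (3), $V(v)\le2F_t(\theta_t)+2F_t(z_t)$. These inequalities hold for every value of $z_t$, so $z_t$ may depend on later data.

**Step 2: Summation.** By Azuma–Hoeffding, $R_T$ exceeds the sum of the left sides by at most $\sqrt{2T\ell}$, except with probability $e^{-\ell}$. Put $\bar P=1+B+\mathcal E/w$. Proposition 1 gives $P\lesssim\bar P$. Also $\sqrt{T\ell}\le T/\gamma+\gamma\ell$ and $\ell\le w\bar P$. By Proposition 2, with probability at least $1-\delta$,

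$$R_T\lesssim\frac{\kappa T}\gamma+\gamma w\bar P+\begin{cases}N\sqrt{d\ell}\,\bar P&\text{(Steiner rule)},\\N\big(\bar P+\sqrt{M\bar P}\big)&\text{(proximal rule)}.\end{cases}\tag{9}$$

**Step 3: Part (a).** If $B\sqrt{d\ell}>T$ or $1+B>M$, the claim follows from $R_T\le2T$. Otherwise

$$\mathcal E=d\ell+2(d\ell)^{1/3}B^{2/3}T^{1/3},\qquad\bar P=2(1+B),\qquad w\bar P=2\mathcal E.$$

The first two terms of (9) sum to $3\sqrt{\kappa T\mathcal E}$. Since $\bar P\le2M$ and $N\le2T/M$, the chosen rule gives the stated minimum.

**Step 4: Part (b).** Here $\gamma w=N\sqrt{d\ell}$, $\gamma/\sqrt\eta=N$ and $\gamma\eta=\kappa/\gamma=\kappa^{3/4}/\sqrt N$. Thus (9) becomes

$$R_T\lesssim\sqrt{d\ell}\,N(1+B)+\kappa^{3/4}T/\sqrt N+\gamma d\ell.$$

Since $T\ge d^2$, we have $\gamma d\le(\sqrt dN)^{2/3}(\kappa^{3/4}T/\sqrt N)^{1/3}$. The AM–GM inequality finishes the proof. ∎

### A.6 Proof of Theorem 3

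**Construction.** Choose positive integers $k,G,n$ with $Gk\le d$, and choose $0<\alpha\le(Gk)^{-1/2}$. Reserve $G$ disjoint blocks of $k$ coordinates. Split time into *phases* of $n$ rounds, and group the phases into *epochs* of $G$ phases, truncating at $T$.

In the $i$-th phase of an epoch, the features are the $2^k$ vectors with entries $\pm k^{-1/2}$ on block $i$ and zeros elsewhere. Any extra actions duplicate these.

Give each phase $j$ an independent uniform sign vector $\sigma_j\in\{\pm1\}^k$. Throughout an epoch, the parameter equals $\alpha\sigma_j$ on the block of each of its phases $j$, and zero elsewhere. Mean rewards in phase $j$ depend only on $\sigma_j$ and the action. The parameter lies in $\mathbb B$, and its total variation is at most

$$2\alpha\sqrt{Gk}\cdot T/(Gn).\tag{10}$$

It suffices to bound the regret averaged over the signs.

**Part (a).** Take $k=1$, zero noise, and

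$$n=\Big\lceil\frac T{4M}\Big\rceil,\qquad G=\min\Big\{d,\Big\lceil\frac MB\Big\rceil\Big\},\qquad\alpha=\min\Big\{\frac1{\sqrt G},\frac{B\sqrt G}{8M}\Big\}.$$

Then (10) is at most $8M\alpha/\sqrt G\le B$. Checking the cases $M/B\ge d$, $1\le M/B<d$ and $M/B<1$ gives

$$\alpha\ge\tfrac18\min\{\sqrt dB/M,\sqrt{B/M},1\}.$$

For a round $t$ in phase $j$, let $U_t$ be the event that no request followed an earlier round of that phase. The event $U_t$ is determined by the learner's random seed and the signs of earlier phases. On $U_t$, so is $a_t$. Hence, given $U_t$, the action is wrong with probability $1/2$, and a wrong action costs $2\alpha$. Thus $\mathbb ER_T\ge\alpha\,\mathbb E\sum_t\mathbf 1_{U_t}$.

If $n=1$, every $U_t$ occurs. Otherwise $T>4M$ and $n\le T/(2M)$. There are then at least $2M$ complete phases, and they cover at least $T/2$ rounds. Requests interrupt fewer than half of them. In both cases $\sum_t\mathbf 1_{U_t}\ge T/4$, which proves (a).

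**Part (b).** Use standard Gaussian noise, the stated $k$, and

$$G=\lfloor d/k\rfloor,\qquad\alpha=\tfrac14d^{1/6}(B/T)^{1/3}\le\frac1{4\sqrt d},\qquad n=\Big\lfloor\frac k{4\alpha^2}\Big\rfloor.$$

Then $Gn\ge d/(16\alpha^2)$, so (10) is at most $32\alpha^3T/\sqrt d=B/2$.

Reveal all rewards immediately, which can only help the learner. Flipping one coordinate of $\sigma_j$ shifts the mean reward by $2\alpha/\sqrt k$ in at most $n$ rounds. The KL divergence between the two trajectory laws is at most $2n\alpha^2/k\le1/2$. By Pinsker's inequality, each coordinate of the chosen action has the wrong sign with probability at least $1/4$. Each wrong coordinate costs $2\alpha/\sqrt k$. Therefore $\mathbb ER_T\ge T\alpha\sqrt k/2$. ∎

### A.7 Proof of Corollary 1

Apply Theorem 2(a) with $\delta=1/T$, together with $R_T\le2T$. The assumptions give $1+B\le2B$ and $\sqrt{dT}\le d^{1/6}B^{1/3}T^{2/3}$. This proves the upper bound for all $K$.

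For the lower bound, take the larger of the two bounds in Theorem 3. We have $k\asymp\kappa$ when $K\ge2^d$ or $K=O(1)$. When the second term dominates, Theorem 3(a) alone suffices. ∎

### A.8 Proof of Theorem 4

Let $\bar\theta_m$ be the average of $\theta_t$ over $I_m$, and let $v_m=\hat\theta_m-\bar\theta_m$. Given the history before batch $m$, the features $\varphi_t$ in that batch are i.i.d. Let $\Sigma_m$ be their second-moment matrix.

**Step 1: Estimation.** Condition on that history and let $n=|I_m|$. Fix $v\in\mathbb B-\bar\theta_m$, and put

$$b_t=\langle\varphi_t,v\rangle,\qquad Y_t=b_t^2-2b_t\langle\varphi_t,\theta_t-\bar\theta_m\rangle.$$

The excess squared loss of $\bar\theta_m+v$ over $\bar\theta_m$ is $X_t(v)=Y_t-2b_t\xi_t$. We have $|Y_t|\le6|b_t|$ and $\sum_{t\in I_m}\mathbb EY_t=n\|v\|_{\Sigma_m}^2$.

Take $\lambda=1/102$ and $W_t=-\lambda Y_t+2\lambda^2b_t^2$, so that $|W_t|\le7\lambda|b_t|\le1$. Using $e^W\le1+W+W^2$ for $|W|\le1$, we get, conditionally on the past,

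$$\mathbb Ee^{-\lambda X_t(v)}\le\mathbb Ee^{W_t}\le\exp\big(-\lambda\mathbb EY_t+51\lambda^2\|v\|_{\Sigma_m}^2\big).$$

Hence $S(v)=\frac n2\|v\|_{\Sigma_m}^2-\sum_{t\in I_m}X_t(v)$ satisfies $\mathbb Ee^{\lambda S(v)}\le1$.

The expected maximum of $S$ over a $(1/n)$-net of size at most $(3n)^d$ is at most $102d\log(3n)$. The Lipschitz constant of $S$ has mean $O(n)$, so $\mathbb E\sup_vS(v)\lesssim d\log(3n)$. Since $\sum_tX_t(v_m)\le0$,

$$\mathbb E\|v_m\|_{\Sigma_m}^2\lesssim d\log(3N)/N.\tag{11}$$

**Step 2: A contraction.** For a randomized policy $\pi$, let $\Phi(\pi)$ be its mean feature vector. Define its gap under $u$ by

$$\Gamma_u(\pi)=\max_{\pi'}\langle\Phi(\pi')-\Phi(\pi),u\rangle.$$

Note that $|\Gamma_u-\Gamma_{u'}|\le2\|u-u'\|$. Let $D_m\ge0$ be the least number such that, on all policies,

$$\Gamma_{\hat\theta_{m-1}}\le2\Gamma_{\bar\theta_m}+D_m\quad\text{and}\quad\Gamma_{\bar\theta_m}\le2\Gamma_{\hat\theta_{m-1}}+D_m.$$

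Then $D_1\le2$. Write $\Gamma=\Gamma_{\bar\theta_m}$ and $\hat\Gamma=\Gamma_{\hat\theta_m}$, and set

$$\rho_m=\kappa/\gamma+\gamma\|v_m\|_{\Sigma_m}^2,\qquad\epsilon=D_m/8+4\rho_m.$$

Averaging Lemma 1 with $c=8$ over the context and the action of $\pi$ gives $|\langle\Phi(\pi),v_m\rangle|\le\Gamma(\pi)/4+\epsilon$.

Comparing $\pi$ with an optimal policy for $\bar\theta_m$ gives $\Gamma\le\hat\Gamma+\Gamma/4+2\epsilon$, so $\Gamma\le2\hat\Gamma+4\epsilon$. In particular, an optimal policy $\hat\pi$ for $\hat\theta_m$ has $\Gamma(\hat\pi)\le4\epsilon$. Comparing $\pi$ with $\hat\pi$ then gives

$$\hat\Gamma\le\tfrac54\Gamma+\tfrac14\Gamma(\hat\pi)+2\epsilon\le2\Gamma+4\epsilon.$$

Therefore

$$D_{m+1}\le D_m/2+16\rho_m+4\|\bar\theta_{m+1}-\bar\theta_m\|.$$

Since $\sum_m\|\bar\theta_{m+1}-\bar\theta_m\|\le2B$, we obtain $\sum_mD_m\le4+16B+32\sum_m\rho_m$.

**Step 3: Regret.** By Lemma 1, the conditional expected regret of a round in $I_m$ is at most $2\kappa/\gamma+D_m+2\mathrm{TV}_m(\theta)$. Sum over rounds and use (11) and $MN\le2T$. The choice of $\gamma$ gives the first claim.

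**Step 4: Minimax rate.** Run the algorithm with $M'=\min\{M,\lceil(TB^2/d^2)^{1/3}\rceil\}$ batches. Its expected regret is

$$\tilde O\big(TB/M'+d\sqrt{TM'}\big)=\tilde O\big(d^{2/3}B^{1/3}T^{2/3}+TB/M\big),$$

and it is also at most $2T$.

For the lower bound, note that the construction of Appendix A.6 has a constant context when $G=1$. Part (a) with $G=1$ and $\alpha=\min\{1,B/(8M)\}$ gives $\frac T{32}\min\{B/M,1\}$. Part (b) with $k=d$ has $G=1$ and gives $\frac18d^{2/3}B^{1/3}T^{2/3}$. ∎
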